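\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\renewcommand{\qed}{\hfill \mbox{\rule{0.1in}{0.1in}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trp}{\mathrm{T}}
\def\rank{\mathop{\rm rank}\nolimits}
\def\spn{\mathop{\rm span}\nolimits}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Tensor Reduction Theorem for Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The string probabilities of a hidden Markov model (HMM) form a third-order tensor, which is a sum of one rank-one tensor per state. For deterministic observations, Ohta proved that the model induced on the effective space gives a decomposition of the same tensor. We give a short, self-contained proof. A basis of conditional state distributions produces the reduced model in one step, and the two decompositions are then compared entry by entry. We also show that the dimension of the effective space equals the rank of the generalized Hankel matrix when the transition matrix is invertible, and that otherwise the Hankel rank need not bound the tensor rank.
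\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A hidden Markov model (HMM) describes a sequence of symbols through a Markov chain that is only partly observed. How much the symbols reveal about the chain, and in particular about its number of states, has been studied since \cite{BlackwellKoopmans1957} and \cite{Gilbert1959}. Accounts of the resulting realization theory are given by \cite{Anderson1999} and \cite{Vidyasagar2011}.

\cite{Huang2016} showed that the number of states of a generic HMM is the rank of a third-order tensor of string probabilities. \cite{Ohta2020} showed that this can fail when each state determines its output. The main theorem of that paper (Section 4.3) decomposes the tensor by means of a reduced model, whose order is the dimension of the effective space of \cite{Ito1992}. Its proof, the only one we know of, constructs three block-structured matrices, for the reachable, null and effective spaces, and normalizes them by perturbation and scaling. It then regroups the rank-one terms twice, first for the reachable space and then, dually, for the null space.

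This note replaces that argument by two observations. First, the conditional distribution of the current state given the observed string has total mass one and is supported on states with a common output. A basis chosen among such distributions is therefore already normalized and block-structured. Second, each entry of the decomposed tensor is the value that the model assigns to a string, even if the model has negative parameters. Hence no rank-one terms have to be regrouped, and no intermediate or dual model is needed.

The tools are classical. Passing to the effective space is due to \cite{Ito1992}; see also \cite{Grigoletto2022}. Splitting the string probabilities according to a central symbol goes back to \cite{Gilbert1959}, and the resulting matrices are factored in \cite{Huang2016}. Conditional distributions given observed strings serve as basis vectors in \cite{Upper1997} and \cite{Jaeger2000}. Our contribution is to derive the tensor theorem directly from these ideas, and to correct the statement about the Hankel rank that accompanies it.

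Section \ref{sec:realization} sets up the models. Section \ref{sec:spaces} constructs the reduced model, and Section \ref{sec:effective} proves the theorem. The remainder of Section \ref{sec:tensor} translates it into the notation of \cite{Ohta2020} and discusses the Hankel matrix.

Throughout, $X^{\trp}$ is the transpose of $X$, and $e$ is a vector of ones. If $A$, $B$, $C$ have columns $a_i$, $b_i$, $c_i$, then $A\otimes B\otimes C=\sum_i a_i\otimes b_i\otimes c_i$. The rank of a tensor is the least number of terms in such a sum. Strings are over $\{1,\ldots,d\}$ and are nonempty unless stated otherwise, and $vw$ is the string $v$ followed by $w$.

\section{Realization Problem}
\label{sec:realization}

A \emph{model} of order $k$ is a triple $(\phi,Q,\rho)$, where $\phi:\{1,\ldots,k\}\to\{1,\ldots,d\}$, $Q\in\R^{k\times k}$ and $\rho\in\R^k$. Let $I_u$ be the diagonal projection onto the coordinates in $\phi^{-1}(u)$. The observation matrix $O\in\R^{d\times k}$ has $e^{\trp}I_u$ as its $u$th row. For a string $w=u_0\cdots u_m$, put
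\[
 W_w=I_{u_m}Q\cdots I_{u_1}QI_{u_0},\qquad p(w)=e^{\trp}W_w\rho .
\]
The same objects for a second model $(\hat\phi,\hat Q,\hat\rho)$ carry a hat.

We fix an HMM with deterministic observation, that is, a model $(\phi,Q,\rho)$ in which $Q$ is a nonnegative matrix with $e^{\trp}Q=e^{\trp}$ and $\rho$ is a probability vector with $Q\rho=\rho$. It realizes the process $y_t=\phi(x_t)$, where $\{x_t\}$ is the stationary Markov chain with transition matrix $Q$ and marginal distribution $\rho$. Summing over paths of the chain gives
\begin{equation}
\label{eqn:forward}
 (W_w\rho)_i=\mathbb{P}(y_0\cdots y_m=w,\ x_m=i),
\end{equation}
so $p(w)$ is the probability of $w$. The realization problem asks for a model with these string values $p(w)$. The smaller models below may have negative entries, so they are quasi-realizations.

\section{Reachable and Null Spaces}
\label{sec:spaces}

The reachable, null and effective spaces of the HMM are
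\begin{gather*}
 V_R=\spn\{W_w\rho : w \mbox{ a string}\},\quad
 V_N=\bigcap_w\ker\left(e^{\trp}W_w\right),\\
 E=(V_R+V_N)/V_N .
\end{gather*}
Let $\hat k=\dim E$. Each of $I_uW_w$ and $W_wI_u$ is either $W_w$ or zero, and $\sum_u I_u=I$ gives
\[
 QW_w=\sum_u W_{wu},\qquad W_wQ=\sum_u W_{uw}.
\]
Hence $V_R$ and $V_N$ are invariant under $Q$ and every $I_u$. Summing over one-letter strings shows that $\rho\in V_R$ and that $e^{\trp}$ vanishes on $V_N$. Thus $Q$, $I_u$ and $e^{\trp}$ induce linear maps on $E$.

Call a model $(\hat\phi,\hat Q,\hat\rho)$ of order $r$ a \emph{reduction} of the HMM if there is a linear map $S:V_R\to\R^r$ such that $\hat\rho=S\rho$ and, on $V_R$ and for all $u$,
\begin{equation}
\label{eqn:reduction}
 \hat QS=SQ,\qquad \hat I_uS=SI_u,\qquad \hat e^{\trp}S=e^{\trp}.
\end{equation}

\begin{prop}
\label{prop:basis}
The HMM has a reduction of order $\hat k$ for which $S$ is onto and $\ker S=V_R\cap V_N$.
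\end{prop}

\begin{pf}
By (\ref{eqn:forward}), $W_w\rho=0$ whenever $p(w)=0$. So $V_R$ is spanned by the conditional distributions
\[
 \pi_w=W_w\rho/p(w),\qquad p(w)>0 .
\]
Choose $\pi_{w_1},\ldots,\pi_{w_{\hat k}}$ whose classes form a basis of $E$, and let $\hat\phi(j)$ be the last letter of $w_j$. Then
\[
 e^{\trp}\pi_{w_j}=1,\qquad
 I_u\pi_{w_j}=
 \begin{cases}
  \pi_{w_j} & \mbox{if } u=\hat\phi(j),\\
  0 & \mbox{otherwise.}
 \end{cases}
\]
This says that, in the chosen basis, the maps induced by $e^{\trp}$ and $I_u$ have the matrices $\hat e^{\trp}$ and $\hat I_u$. It remains to let $\hat Q$ be the matrix of the map induced by $Q$, to let $Sz$ be the coordinate vector of the class of $z\in V_R$, and to put $\hat\rho=S\rho$.
\qed
\end{pf}

Since $S$ is onto, (\ref{eqn:reduction}) shows that this model inherits $\hat e^{\trp}\hat Q=\hat e^{\trp}$ and $\hat Q\hat\rho=\hat\rho$.

\section{Tensor Decomposition}
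\label{sec:tensor}

Fix $n\geq1$. Split a string $w=u_{-n}\cdots u_n$ into its future $\alpha=(u_1,\ldots,u_n)$, its past $\beta=(u_{-1},\ldots,u_{-n})$ and its central symbol $u_0$. The tensor $M\in\R^{d^n\times d^n\times d}$ of \cite{Huang2016} has the entries
\[
 M_{\alpha,\beta,u_0}=\mathbb{P}(y_{-n}\cdots y_n=w)=p(w).
\]
Following \cite{Ohta2020}, associate with any model the matrix $C=O$ and the matrices $A$ and $B$ with rows
\begin{align*}
 A_\alpha&=e^{\trp}I_{u_n}Q\cdots I_{u_1}Q,\\
 B_\beta&=\rho^{\trp}I_{u_{-n}}Q^{\trp}\cdots I_{u_{-1}}Q^{\trp}.
\end{align*}
Each has as many columns as the model has states.

\subsection{Reduction using effective space}
\label{sec:effective}

\begin{thm}
\label{thm:main}
Every reduction of the HMM satisfies
\[
 M=A\otimes B\otimes C=\hat A\otimes\hat B\otimes\hat C .
\]
In particular, $\rank M\leq\hat k$.
\end{thm}

\begin{pf}
The $u_0$th row of $C$ is the diagonal of $I_{u_0}$. Hence the $(\alpha,\beta,u_0)$ entry of $A\otimes B\otimes C$ is
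\[
 \sum_i A_{\alpha i}B_{\beta i}C_{u_0i}
 =A_\alpha I_{u_0}B_\beta^{\trp}
 =e^{\trp}W_w\rho=p(w).
\]
This computation is valid for any model, so the same entry of $\hat A\otimes\hat B\otimes\hat C$ is $\hat p(w)$. Moving $S$ to the left by (\ref{eqn:reduction}) gives
\[
 \hat p(w)=\hat e^{\trp}\hat W_wS\rho=\hat e^{\trp}SW_w\rho=p(w).
\]
The rank bound follows from Proposition \ref{prop:basis}.
\qed
\end{pf}

\begin{rem}
Section 3 of \cite{Ohta2020} assumes that $I_uV_R\not\subset\ker e^{\trp}$ for all $u$, which we did not need. That section also allows $Q$ to have negative entries. Under the same assumption our proof covers this case, with $M$ defined by $p$. Indeed, $\{z\in I_uV_R: e^{\trp}z=1\}$ is then an affine hyperplane of $I_uV_R$ that misses the origin, so it spans $I_uV_R$. Use these vectors, with the label $u$, in place of the $\pi_w$.
\end{rem}

\subsection{Reduction using prescribed bases}

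We check that Theorem \ref{thm:main} contains the main theorem of \cite{Ohta2020} for every choice of bases allowed there. That theorem starts from a matrix $T_R$ of full column rank with range $V_R$, and a matrix $T$ of full row rank with kernel $\{z:T_Rz\in V_N\}$. Their block structure, relative to labelings $\hat\phi_R$ and $\hat\phi$, and their normalization are expressed by
\begin{gather*}
 I_uT_R=T_R\hat I_{R,u},\qquad \hat I_uT=T\hat I_{R,u},\\
 e^{\trp}T_R=\hat e_R^{\trp}=\hat e^{\trp}T .
\end{gather*}
It asserts $M=\hat A\otimes\hat B\otimes\hat C$ for the model determined by
\begin{gather*}
 QT_R=T_R\hat Q_R,\qquad \hat QT=T\hat Q_R,\\
 \rho=T_R\hat\rho_R,\qquad \hat\rho=T\hat\rho_R,\qquad \hat OT=OT_R .
\end{gather*}
These relations make $(\hat\phi,\hat Q,\hat\rho)$ a reduction with $S=TT_R^{-1}$, where $T_R^{-1}$ is defined on $V_R$. The matrix $\hat O$ agrees with ours, because the $u$th row of $OT_R$ is $e^{\trp}I_uT_R=\hat e^{\trp}\hat I_uT$ and $T$ has full row rank. So Theorem \ref{thm:main} applies.

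Proposition \ref{prop:basis} also supplies such a pair of matrices. Extend the $\pi_{w_j}$ by further vectors $\pi_w$ to a basis of $V_R$, take this basis as the columns of $T_R$, and put $T=ST_R$.

The two intermediate theorems of that paper (Sections 4.1 and 4.2) are special cases as well. For the first, take $S=T_R^{-1}$. For the second, let $S$ be the restriction to $V_R$ of the matrix $T_N$ used there.

\subsection{Rank of the generalized Hankel matrix}

Here we admit the empty string, with $W_\emptyset=I$. The generalized Hankel matrix $H$ has the entries
\[
 H_{v,w}=p(vw)=e^{\trp}W_wQW_v\rho .
\]
For empty strings the second equality uses $Q\rho=\rho$ and $e^{\trp}Q=e^{\trp}$. A remark in \cite{Ohta2020} identifies $\rank H$ with $\hat k$, and the abstract accordingly states that $\rank M\leq\rank H$. The product in that remark, however, omits the middle factor $Q$. Up to the order of rows and columns, it is the matrix $G$ with entries $G_{v,w}=e^{\trp}W_wW_v\rho$. The correct statement is the following.

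\begin{prop}
\label{prop:hankel}
With $\hat Q$ as in Proposition \ref{prop:basis}, we have $\rank G=\hat k$ and $\rank H=\rank\hat Q$. If $Q$ is invertible, then $\rank M\leq\hat k=\rank H$.
\end{prop}

\begin{pf}
Let $X$ have the columns $\hat W_v\hat\rho=SW_v\rho$, and let $Y$ have the rows $\hat e^{\trp}\hat W_w$. Since $S$ is onto, the columns of $X$ span $\R^{\hat k}$. If $YSz=0$, then $z\in V_N$ by (\ref{eqn:reduction}), and so $Sz=0$. Hence $Y$ is injective. By (\ref{eqn:reduction}) again, $G^{\trp}=YX$ and $H^{\trp}=Y\hat QX$, which gives both ranks. If $Q$ is invertible, then $QV_R=V_R$, so $\hat QS=SQ$ is onto and $\rank\hat Q=\hat k$.
\qed
\end{pf}

\subsection{Example}

The inequality $\rank M\leq\rank H$ can fail for singular $Q$. Let $\{s_t\}$ be independent fair bits and put $y_t=x_t=(s_{t-1},s_t)$, so that $k=d=4$. The distribution of $x_{t+1}$ given $x_t$ depends only on $s_t$. Thus $Q$ has only two distinct columns, and $\rank H\leq\rank Q\leq2$.

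The slice of $M$ at $u_0=(a,b)$ is nonzero. It is supported on the pairs $(\alpha,\beta)$ in which $u_{-1}$ ends with $a$ and $u_1$ begins with $b$. The four slices have disjoint supports, so they are linearly independent. The slices of a sum of $r$ rank-one tensors lie in the span of $r$ matrices, whence $\rank M\geq4$. Since $\hat k\leq k=4$, we obtain
\[
 \rank M=\hat k=4>\rank H
\]
for every $n\geq1$. In particular, the bound of Theorem \ref{thm:main} is attained.

\section{Conclusion}
\label{sec:conclusion}

For an HMM with deterministic observation, the reduced tensor decomposition follows from one choice of basis and one comparison of entries. The bound it gives for the tensor rank is the dimension of the effective space, which equals the Hankel rank exactly when the induced transition matrix is invertible. That matrix may have negative entries, so the argument does not determine the least order of a nonnegative realization.

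\end{document}
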